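# Optimal Error Bounds for Ridge Functions Using Multichannel Deep Convolutional Neural Networks with General Downsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Hou approximate Lipschitz-α ridge functions of $d$ variables at the rate $T^{-\alpha}$ by convolutional networks with three channels and depth of order $d+T$. Their downsampling operator may keep an arbitrary index set, but their networks keep only intervals. This paper determines what the arbitrary sets can do. With 14 channels, depth $O(\log d+T)$ gives the same rate, and no filter or bias depends on the ridge direction. The direction is stored in the times at which positions are discarded. The rate is sharp: with bounded channel and filter sizes, one bias per channel and unrestricted real weights, the best error at depth $L$ has order $L^{-\alpha}$ for $\log d\lesssim L\le\sqrt{d/\log d}$. From depth of order $\sqrt{d\log d}$ onward, the exponent doubles. Strided downsampling needs depth of order at least $\sqrt{d/\log d}$ even for a fixed accuracy. All results extend to functions of several linear features.

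## 1. Introduction

Deep convolutional neural networks are built from shared filters, multiple channels and downsampling. In their approximation theory [1–6], the filters and biases carry the information about the target function. Downsampling controls the width or enlarges the receptive field. This paper studies downsampling as a carrier of information. We first recall the multichannel deep convolutional neural networks (MDCNNs) of Liu and Hou [3]. Write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$.

**Definition 1** (downsampling). Let $X$ be a matrix with $n$ rows, and let $A\subset[n]$ be nonempty. The matrix $D_A(X)$ consists of the rows indexed by $A$, in their original order.

**Definition 2** (multichannel convolution). Let $X$ have rows $X_1,\dots,X_n\in\mathbb R^C$, and put $X_i=0$ for $i\notin[n]$. A filter $\mathscr W_0,\dots,\mathscr W_K\in\mathbb R^{C'\times C}$ of size $K+1$ and a bias $\mathbf b\in\mathbb R^{C'}$ define

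$$\mathrm{Conv}(X)_i=\sigma\Big(\sum_{k=0}^K\mathscr W_kX_{i-k}-\mathbf b\Big),\qquad i\in[n+K].$$

**Definition 3** (MDCNNs with downsampling). An MDCNN of depth $L\ge1$ starts from the single channel $h^{(0)}(x)=x\in\mathbb R^d$ and computes

$$h^{(l)}=D_{A_l}\circ \mathrm{Conv}_l\,(h^{(l-1)})\quad(l\in[L]),\qquad F(x)=c_0+\sum_{i,j}c_{i,j}\,h^{(L)}(x)_{i,j}.$$

The width of a layer is its number of rows. We call $(A_1,\dots,A_L)$ the *schedule*. For $K\ge1$, let $\mathscr M(L,C,K)$ be the set of all such $F$ with depth at most $L$, at most $C$ channels and filter size at most $K+1$.

*Remark 4.* The definition in [3] also permits biases that vary with the position, although the constructions there use one bias per channel. We keep to one bias per channel, so that each layer has a bounded number of real parameters. The lower bounds below rely on this convention.

Theorem 6 of [3] approximates $g(\xi\cdot x)$, with $g$ Lipschitz-α, to accuracy $O(T^{-\alpha})$ at depth $\lceil d/K\rceil+T+2$. The rate is dimension-free, but it begins only after $d/K$ layers have written the entries of $\xi$ into the filters. Of all the sets allowed by Definition 1, only intervals are used. We therefore ask: *can the downsampling sets store the direction $\xi$, and what is the best rate when they are chosen freely?*

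Deleting a row gives its left neighbor a new right neighbor. If the filters vary with the layer, the effect of this change depends on when it occurs. One deletion can thus select one of many linear maps. This observation leads to the following contributions:

(i) To attain the rate of [3] with the overhead $d/K$ replaced by $O(\log d)$, using a bounded number of channels and filters that are independent of $\xi$

(ii) To prove that this rate is optimal up to depth $\sqrt{d/\log d}$, even for arbitrary filters depending on the target, and that its exponent doubles from depth of order $\sqrt{d\log d}$

(iii) To show that general downsampling saves exponentially in depth over intervals and strides

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs, and Section 4 concludes.

## 2. Main Results

Fix $m\in\mathbb N_+$ and $0<\alpha\le1$. Let $d\ge2$, $1\le p\le\infty$ and $1/p+1/q=1$. Let $\Omega$ be the unit ball of $\ell_q^d$, and let $\|\cdot\|_\Omega$ be the uniform norm on it. Thus $p=2$ gives the Euclidean ball and $p=1$ gives the cube. For vectors, $|\cdot|$ denotes the maximum norm. The class $\mathscr R$ consists of the functions

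$$f(x)=g(\Xi^{\mathsf T}x),\qquad x\in\Omega,$$

where each column of $\Xi\in\mathbb R^{d\times m}$ has $\ell_p$ norm at most 1 and

$$|g(z)-g(z')|\le|z-z'|^\alpha,\qquad z,z'\in\mathbb R^m.\tag{1}$$

Ridge functions are the case $m=1$. A function satisfying (1) on a subset extends to $\mathbb R^m$ by the formula $\inf_{z'}\{g(z')+|z-z'|^\alpha\}$. We study

$$E(L,d)=\sup_{f\in\mathscr R}\ \inf_{F\in\mathscr M(L,C,K)}\|f-F\|_\Omega .$$

Constants depend only on $m,\alpha,C,K$, and the positive constant $c$ may change between occurrences. The symbol $\log$ denotes the base 2 logarithm. As in [3], $\mathscr U$ counts computation units and $\mathscr P$ counts real parameters.

### 2.1. Approximation with General Downsampling

**Theorem 5.** *Let $g$ satisfy (1), and let $T\in\mathbb N_+$. There is an MDCNN with filter size 2, at most $3m+11$ channels and depth at most $c(\log d+T)$ with the following property. Its filters, biases and output coefficients are independent of $\Xi$, and for every admissible $\Xi$ some schedule gives*

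$$\|F(x)-g(\Xi^{\mathsf T}x)\|_\Omega\le c\,T^{-\alpha/m}.$$

*All widths are at most $d+1$. Moreover, $\mathscr U\le c\,dT$ and $\mathscr P\le c(\log d+T)$.*

*Remark 6.* For example, one network with 14 channels and depth $O(\log d+1/\varepsilon)$ approximates every function $\sin(\xi\cdot x)$ with $\|\xi\|_2\le1$ to accuracy $\varepsilon$ on the Euclidean ball. Only the schedule changes with $\xi$. The small value of $\mathscr P$ does not mean that $\xi$ has been compressed, since the schedule can hold about $d\log L$ bits.

A faster rate becomes available at greater depth.

**Theorem 7.** *There are constants $C_0=C_0(m)$ and $c$ such that, if $C\ge C_0$ and $L\ge c\sqrt{d\log d}$, then $E(L,d)\le cL^{-2\alpha/m}$.*

### 2.2. Lower Bounds

In the next two theorems, the schedule and all real parameters may depend on the target. Neither the weights nor the widths are bounded.

**Theorem 8.** *There are $c>0$ and $d_0$ such that, for $d\ge d_0$,*

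(i) *$E(L,d)\ge c$ if $L\le c\log d$;*

(ii) *$E(L,d)\ge cL^{-\alpha/m}$ if $L\le\sqrt{d/\log d}$;*

(iii) *$E(L,d)\ge c\big((d+L^2)\log(dL)\big)^{-\alpha/m}$ for every $L$.*

**Theorem 9.** *There are $\varepsilon_0,c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and suppose that every $f\in\mathscr R$ is approximated within $\varepsilon_0$ by a network in $\mathscr M(L,C,K)$ whose downsampling sets are arithmetic progressions. Then $L\ge c\sqrt{d/\log d}$. If the sets are intervals, then $L\ge cd$.*

Theorems 5, 7 and 8, together with the trivial bound $E\le1$, give the following answer to our question.

**Corollary 10.** *Let $C\ge\max\{C_0,3m+11\}$ and $d\ge d_0$. For suitable constants $c_1,c_2>0$,*

| Depth | Best error |
|---|---|
| $L\le c_1\log d$ | $E\asymp1$ |
| $c_2\log d\le L\le\sqrt{d/\log d}$ | $E\asymp L^{-\alpha/m}$ |
| $L\ge c_2\sqrt{d\log d}$ | $(L^2\log L)^{-\alpha/m}\lesssim E\lesssim L^{-2\alpha/m}$ |

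*In particular, if $\varepsilon$ is below a fixed constant and $\varepsilon^{-m/\alpha}\le\sqrt{d/\log d}$, then the least depth giving accuracy $\varepsilon$ has order $\log d+\varepsilon^{-m/\alpha}$.*

### 2.3. Comparison and Discussion

The constructions with a bounded number of channels in [2–4] spend about $d/K$ layers on an inner product. Li, Feng and Zhou [5] compute $m$ inner products exactly at depth about $\log d$, using a number of channels of order $\sqrt{md}$ and $O(md)$ parameters. Wang and Wu [6] prove universality at logarithmic depth by doubling the number of channels in each layer. They also show that linear depth is necessary without downsampling. Our bounds in Theorem 8(i) and for intervals are receptive field bounds of that kind.

Theorem 5 achieves logarithmic depth and bounded channel size together. For ridge functions at fixed accuracy and fixed filter size, the orders in $d$ compare as follows.

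| | Depth | Channels | $\mathscr P$ |
|---|---|---|---|
| Liu and Hou [3] | $d$ | 3 | $d$ |
| Li, Feng and Zhou [5] | $\log d$ | $\sqrt d$ | $d$ |
| Theorem 5 | $\log d$ | 14 | $\log d$ |

The number of computation units also falls, from order $d^2$ in [3] to order $d$.

In fixed dimension, the exponent $2\alpha/m$ is due to Yarotsky [7]. Attaching his network to the inner product of [3] gives the rate $L^{-2\alpha}$ once $L$ is of order $d$. Theorem 7 lowers this threshold to $\sqrt{d\log d}$. It uses bit extraction [8] in the square root form familiar from [7, 9]. Theorem 8(ii) shows that below depth $\sqrt{d/\log d}$ no choice of weights improves on the exponent of [3].

The usual counting on sample points does not give Theorem 8(ii). Two distant directions in the Euclidean ball can nearly agree on any given sample of subexponential size. Hatami, Hosseini and Meng [10] overcome a related difficulty, for linear parametrizations, by the Borsuk–Ulam theorem. We use the principle that semialgebraic relations have large homogeneous pieces [11]. To make it efficient enough, we combine Dudley's packing argument [12] with the polynomial partitioning of Guth and Katz [13].

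## 3. Proofs of Main Results

We use four published results.

**(A)** [7, Theorem 2(b)] If $g$ satisfies (1), then on any fixed cube it is approximated within $cT^{-2\alpha/m}$ by a fully connected ReLU network of width $2m+10$ and depth $T$.

**(B)** [14, 15] Any $s\ge1$ polynomials of degree at most $\Delta$ in $W$ variables realize at most $(8e\Delta s)^W$ sign vectors in $\{-,0,+\}^s$. If $\deg P\le D$, then $\{P\ne0\}\subset\mathbb R^W$ has at most $6(2D)^W$ connected components.

**(C)** (Polynomial ham sandwich theorem [13].) Given fewer than $\binom{W+k}{W}$ finite subsets of $\mathbb R^W$, there is a nonzero polynomial of degree at most $k$ that is positive on at most half, and negative on at most half, of each subset.

**(D)** [16, Theorem 1.1 with $s=1$] Let $P,Q$ be nonzero polynomials in $W$ variables with $\deg Q\le\Delta$ and $\deg P\le D$, where $D\ge2\Delta$. Then $\{Q=0,\ P\ne0\}$ has at most $200\cdot2^W\Delta D^{W-1}$ connected components.

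For the constructions, we regard a layer as a sequence $z=(z_1,z_2,\dots)$ of vectors, called *cells*, which vanish beyond the current width. A *linear layer* is one of the following operations, where $P,Q$ are matrices:

(a) replace each $z_i$ by $Pz_i+Qz_{i+1}$, and then delete any set of cells other than the first;

(b) replace $z$ by $(0,Pz_1,Pz_2,\dots)$, which increases the width by one.

Deleting a cell beyond the width has no effect.

### 3.1. Auxiliary Lemmas

**Lemma 11.** *Consider a chain of linear layers with input $x\in[-1,1]^d$ and cells of dimension at most $r$. It is realized by an MDCNN of the same depth and widths, with filter size 2 and at most $r+1$ channels. The filters and biases do not depend on the deletions.*

*Proof.* Let $B$ bound the absolute values of all entries, over all inputs and the finitely many choices of deletions. Store an existing cell $z_i$ as the row $(z_i+B\mathbf 1,1)$. This row is nonnegative, so $\sigma$ leaves it unchanged. The linear map $(y,t)\mapsto y-Bt\mathbf 1$ recovers $z_i$ and sends the padding rows to zero. We compose each filter after the first with this map, and we let the bias add $(B\mathbf 1,1)$.

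For (a), use the taps $\mathscr W_1=P$ and $\mathscr W_0=Q$, and discard the first output row together with the deleted cells. For (b), use $\mathscr W_1=P$ and $\mathscr W_0=0$, and keep all rows. □

With a single nonzero tap, we can also apply one fully connected ReLU network to every existing cell. The next lemma is the main device of our constructions.

**Lemma 12.** *Let $G_1,\dots,G_H\in\mathbb R^{r'\times r}$. There are $H+2$ linear layers, with cells of dimension at most $r+r'$ and matrices depending only on $G_1,\dots,G_H$, that have the following property. For every integer $s\ge2$ and all $\tau_0,\tau_1,\ldots\in[H]$, the deletions can be chosen so that every input $y$ is mapped to the sequence with*

$$G_{\tau_k}(y_{sk+1}-y_{sk+2})\quad\text{in cell }(s-1)k+1\qquad(k\ge0)$$

*and zero in all other cells. An input of width $w$ gives an output of width $w+1-\lceil w/s\rceil$, and no intermediate width exceeds $w+1$.*

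We call this operation an *$s$-step*.

*Proof.* Put $G_0=G_{H+1}=0$. The first layer prepends a zero cell, labeled 0, and gives each cell an accumulator in $\mathbb R^{r'}$, initially zero. Cells keep their labels and their values $y_i$ during the next layers. At time $t=1,\dots,H+1$, each cell adds

$$(G_t-G_{t-1})\,y_{\text{current right neighbor}}$$

to its accumulator. Then the cells $sk+1$ with $\tau_k=t$ are deleted. The last layer outputs only the accumulators.

Since $s\ge2$, the cells $sk$ and $sk+2$ survive. The right neighbor of cell $sk$ is $sk+1$ for $t\le\tau_k$ and $sk+2$ afterward. Its accumulator therefore ends at $G_{\tau_k}y_{sk+1}-G_{\tau_k}y_{sk+2}$. Every other surviving cell keeps its right neighbor, so its sum telescopes to zero. One cell was inserted and $k$ cells were deleted up to cell $sk$, so its final position is $(s-1)k+1$. Exactly $\lceil w/s\rceil$ existing cells are deleted. □

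We now prepare the lower bounds. By adding zero taps, zero channels and identity layers, we may assume that each network has exactly $L$ layers, $C$ channels and filter size $K+1$. The existing downsampling sets are unchanged, and the new ones are intervals.

**Lemma 13.**

(i) *There are at most $(L+1)^{d+KL}$ schedules.*

(ii) *For a fixed schedule, only the last $KL+1$ rows of $h^{(L)}$ can depend on $x_d$. Together these rows depend on at most $(KL+1)(K+1)^L$ input coordinates, and on at most $2KL+1$ if all $A_l$ are intervals.*

(iii) *Fix a schedule and $N$ inputs. As the filters and biases vary, the signs of all preactivations at these inputs form at most $2^{cL^2\log(dLN)}$ vectors. For each such vector, the entries of $h^{(L)}$ at these inputs are fixed polynomials of degree at most $L$ in the filters and biases.*

*Proof.* (i) Label the input rows. In a convolution of $n$ rows, let the first $n$ output rows inherit the labels, and give new labels to the last $K$. The schedule is determined by recording, for each of the $d+KL$ labels, the layer at which it is deleted or the fact that it survives.

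(ii) The last $r$ input rows of a convolution influence only its last $r+K$ output rows. Deletions cannot move a row farther from the end. This proves the first claim. Each output row depends on at most $K+1$ input rows, and $r$ consecutive output rows depend on at most $r+K$ consecutive input rows. These facts give the other two claims.

(iii) Once the signs in the earlier layers are fixed, layer $l$ has at most $NC(d+KL)$ preactivations. They are polynomials of degree at most $l$ in at most $cL$ variables. Apply (B) to each layer and multiply the bounds, as in [8]. □

For a finite nonempty $Z\subset\mathbb Z^n$, let $w(Z)=\mathbb E\max_{a\in Z}a\cdot u$, where $u$ is uniform on $\{\pm1\}^n$. The following inequality is of the type studied in [17].

**Lemma 14.** *We have $\#Z\le3^n2^{w(Z)}$.*

*Proof.* We use induction, the case $n=0$ being trivial. Let $Z_k\subset\mathbb Z^{n-1}$ be the nonempty slices with last coordinate $k$, and put $w_\pm=\max_k(w(Z_k)\pm k)$. Conditioning on $u_n$ gives $w(Z)\ge(w_++w_-)/2$. With $k_0=(w_+-w_-)/2$, it follows that

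$$w(Z_k)\le\min\{w_+-k,\ w_-+k\}\le w(Z)-|k-k_0|.$$

Sum the inductive bounds and use $\sum_{k\in\mathbb Z}2^{-|k-k_0|}\le3$. □

**Lemma 15.** *Let $W,\Delta\in\mathbb N_+$ and $0<\gamma<1$. There is an integer $D$ with $\log D\le c(W\log(2W)+\log(\Delta/\gamma))$ such that every finite $\Theta\subset\mathbb R^W$ admits a nonzero polynomial $P$ of degree at most $D$ with the following property. For each nonzero polynomial $Q$ of degree at most $\Delta$, the components of $\{P\neq0\}$ that meet $\{Q=0\}$ contain at most $\gamma\,\#\Theta$ points of $\Theta$ in total.*

*Proof.* Let $r$ be the least integer with $2^r\ge200\Delta(4W^2)^W/\gamma$, and put $D=W^22^{r+1}$. For $i=1,\dots,r$, apply (C) $W$ times with degree $W2^i$. Each time, bisect all the subsets of $\Theta$ defined by strict signs of the earlier polynomials. This is possible because there are fewer than $2^{iW}\le\binom{W+W2^i}{W}$ such subsets.

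The product $P$ of these polynomials has degree at most $D$. Each component of $\{P\ne0\}$ contains at most $2^{-rW}\#\Theta$ points. By (D), the components in question contain at most the fraction

$$200\cdot2^W\Delta D^{W-1}2^{-rW}\le200\Delta(4W^2)^W2^{-r}\le\gamma$$

of $\Theta$. □

We next define the targets used in the lower bounds. Put $n=d-1$ and $\rho=1/(32m)$. For $0\le j\le m$, let $B_j=4\rho j\mathbf 1+[-\rho,\rho]^m$. Set $g_*=0$ on $B_0$ and

$$g_*(z)=\tfrac12\operatorname{sgn}(z_j-4\rho j)\,|z_j-4\rho j|^\alpha\quad\text{on }B_j,\qquad j\in[m].$$

Condition (1) holds within each cube. It also holds between cubes, since they are at least $2\rho$ apart and $|g_*|\le\rho^\alpha/2$. Extend $g_*$ to $\mathbb R^m$.

For $M\in\mathbb N_+$ and $a=(a^{(1)},\dots,a^{(m)})\in([M]^n)^m$, let $\Xi_a$ have the columns $(\rho n^{-1/p}a^{(j)}/M,\ 1/2)$. Put

$$f_a(x)=g_*(\Xi_a^{\mathsf T}x),\qquad\varepsilon_M=\tfrac15(64mM)^{-\alpha}.$$

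Then $f_a\in\mathscr R$. A *test* is a triple $\omega=(j,u,t)$ with $j\in[m]$, $u\in\{\pm1\}^n$ and an integer $t\in(-Mn,Mn]$. With $\kappa=\rho/(2Mn)$, it defines two points of $\Omega$:

$$x_\omega=\big(\tfrac12n^{-1/q}u,\ 8\rho j-2\kappa t\big),\qquad x'_\omega=\big(\tfrac12n^{-1/q}u,\ 0\big).$$

The $i$th entry of $\Xi_a^{\mathsf T}x_\omega$ is $4\rho j+\kappa(a^{(i)}\cdot u-t)$. Hence $\Xi_a^{\mathsf T}x_\omega\in B_j$, while $\Xi_a^{\mathsf T}x'_\omega\in B_0$. Write $\Phi_\omega=F(x_\omega)-F(x'_\omega)$. Since $\frac12(\kappa n)^\alpha>2\varepsilon_M$, the inequality $\|F-f_a\|_\Omega\le\varepsilon_M$ implies

$$\operatorname{sgn}\Phi_\omega=\operatorname{sgn}(a^{(j)}\cdot u-t)\quad\text{whenever }|a^{(j)}\cdot u-t|\ge n.\tag{2}$$

**Lemma 16.** *Let $L,M\le d$, and fix a schedule. Let $\mathscr A$ be the set of $a$ for which some network with this schedule approximates $f_a$ within $\varepsilon_M$. Then*

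$$\#\mathscr A\le12^{mn}\,2^{cL^2\log d}.$$

*Proof.* The points $x_\omega$ and $x'_\omega$ differ only in the last coordinate. By Lemma 13(ii), $\Phi_\omega$ involves only the filters, the biases and the output coefficients of the last $KL+1$ rows. Collect these in $\theta\in\mathbb R^W$, where $W\le cL$.

Let $\pi(\theta,\omega)$ list the signs of all preactivations at $x_\omega$ and $x'_\omega$, together with the sign of $\Phi_\omega(\theta)$. This list has length $V\le cd^2$. Put $\eta=1/(3mM)$, and take $D$ from Lemma 15 with $\Delta=L+1$ and $\gamma=\eta/V$. Then $\log D\le cL\log d$.

For each $a\in\mathscr A$, choose $\theta_a$ satisfying (2). This is an open condition. After a generic perturbation, the points $\theta_a$ are distinct and no nonzero polynomial of degree at most $D$ vanishes at $\binom{W+D}{W}$ of them. Note that $\binom{W+D}{W}\le(2D)^W$. Probabilities below refer to a uniformly random test.

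*Step 1: clusters.* Define the distance between $a$ and $a'$ as $\Pr\{\pi(\theta_a,\omega)\ne\pi(\theta_{a'},\omega)\}$. Choose a maximal set of *centers* in $\mathscr A$ with pairwise distances greater than $\eta$. There are at most $M^{mn}$ centers. By the union bound, some list of

$$N=\lceil2\eta^{-1}mn\ln M\rceil+1\le cd^3$$

tests distinguishes every pair of them. Lemma 13(iii) and (B) now show that there are at most $2^{cL^2\log d}$ centers. Assign each $a$ to a center at distance at most $\eta$. It remains to bound the size of one cluster $\mathscr A_*$, with center $a_*$.

*Step 2: one partition for all layers.* For a test $\omega$, replace every ReLU by the identity or by zero, as prescribed by $\pi(\theta_{a_*},\omega)$. The $V$ recorded quantities become polynomials in $\theta$ of degree at most $L+1$. Call them the *reference polynomials* of $\omega$. By induction over the layers, $\pi(\theta,\omega)=\pi(\theta_{a_*},\omega)$ if and only if these polynomials have the same signs at $\theta$ as at $\theta_{a_*}$.

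Apply Lemma 15 to $\{\theta_a:a\in\mathscr A_*\}$ to obtain $P$. Say that $\omega$ *cuts* a component of $\{P\ne0\}$ if some nonzero reference polynomial of $\omega$ has a zero in it. For every $\omega$, the cut components contain at most $\eta\,\#\mathscr A_*$ points of the cluster. Call a component *good* if it is cut with probability at most $2\eta$. By Markov's inequality, at least half of the points lie in good components or on $\{P=0\}$.

*Step 3: good components contain few points.* Let $O$ be a good component containing some $\theta_a$ with $a\in\mathscr A_*$. With probability at least $1-3\eta$, the test does not cut $O$ and satisfies $\pi(\theta_a,\omega)=\pi(\theta_{a_*},\omega)$. For such a test, all reference polynomials have constant signs on $O$, and these are their signs at $\theta_{a_*}$. Hence $\operatorname{sgn}\Phi_\omega$ is constant on all of $O$.

For $j\in[m]$, let $Z_j=\{a^{(j)}:a\in\mathscr A_*,\ \theta_a\in O\}$. By (2), $\Phi_{(j,u,t)}$ takes both signs on $O$ whenever

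$$\min_{z\in Z_j}z\cdot u+n\le t\le\max_{z\in Z_j}z\cdot u-n.$$

On average over $u$, at least $2w(Z_j)-2n$ integers $t$ satisfy this condition. Therefore

$$\frac{2w(Z_j)-2n}{2mMn}\le3\eta,$$

which says that $w(Z_j)\le2n$. Lemma 14 gives $\#Z_j\le12^n$, so $O$ contains at most $12^{mn}$ points of the cluster. By (B),

$$\#\mathscr A_*\le2\big(6(2D)^W12^{mn}+(2D)^W\big)\le12^{mn}2^{cL^2\log d}.$$

Multiplying by the number of centers completes the proof. □

### 3.2. Proofs of Main Theorems

Let $\xi_i\in\mathbb R^m$ be the rows of $\Xi$, and put $\xi_i=0$ and $x_i=0$ for $i>d$. Both upper bounds start from summation by parts:

$$\Xi^{\mathsf T}x=\sum_{i\ge1}S_i\delta_i,\qquad S_i=\sum_{k\le i}\xi_k,\qquad\delta_i=x_i-x_{i+1}.\tag{3}$$

**Proof of Theorem 5.** Let $b$ be the least positive integer with $2^{mb}\ge T$. Put $J=\lceil\log d\rceil+b+1$ and $N=2^J$. We use the tree of dyadic subintervals of $[N]$, where an interval of level $j$ has $2^j$ elements.

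*Step 1: local scales.* Put $\mu_I=\sum_{i\in I}|\xi_i|$ and $\lambda_{[N]}=N$. For a child $I'$ of $I$, let $\lambda_{I'}=\lambda_I/4$ if $\mu_{I'}\le\lambda_I/4$, and let $\lambda_{I'}=\lambda_I$ otherwise. Then

$$\mu_I\le\lambda_I,\qquad\lambda_{I'}\le\lambda_I/4+4\mu_{I'}.$$

Let $\Lambda_j$ be the $\ell_p$ norm of the scales at level $j$. The sequence $(|\xi_i|)$ has $\ell_p$ norm at most $m$. By Hölder's inequality, the masses $\mu_I$ at level $j$ have $\ell_p$ norm at most $2^{j(1-1/p)}m$. Thus $\Lambda_j\le2^{1/p-2}\Lambda_{j+1}+4m\,2^{j(1-1/p)}$, and iteration gives

$$\Lambda_0\le2^{(1/p-2)J}N+4m\sum_{j\ge0}2^{-j}\le9m.\tag{4}$$

*Step 2: quantization.* Put $a_{[N]}=0$. For every other interval, put $a_I=\lambda_I\lfloor S_{\min I}/\lambda_I\rfloor$, with the floor taken entrywise. Then $|S_i-a_I|\le2\lambda_I$ for $i\in I$. For a child $I'$ of $I$, it follows that

$$\rho_{I'}:=\frac{\lambda_{I'}}{\lambda_I}\in\{1,\tfrac14\},\qquad\gamma_{I'}:=\frac{a_{I'}-a_I}{\lambda_I}\in\tfrac14\mathbb Z^m\cap[-4,4]^m.\tag{5}$$

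Write $a_i,\lambda_i$ for the values at $\{i\}$. Then $S_i=a_i+\lambda_i\varphi_i$ with $\varphi_i\in[0,1)^m$. Let $\varphi_i^{[k]}$ be the truncation of $\varphi_i$ to $\min\{k,b\}$ binary digits. Put $\hat S_i=a_i+\lambda_i\varphi_i^{[b]}$ and $\hat S_0=0$, and let $\hat\Xi$ have the rows $\hat S_i-\hat S_{i-1}$ for $i\in[d]$.

Since $|\hat S_i-S_i|\le2^{-b}\lambda_i$, (4) shows that each column of $\hat\Xi-\Xi$ has $\ell_p$ norm at most $18m2^{-b}$. Hence

$$|\hat\Xi^{\mathsf T}x-\Xi^{\mathsf T}x|\le18m2^{-b}\qquad(x\in\Omega).\tag{6}$$

*Step 3: a recursion.* Let $I$ have level $j\ge1$ and first two elements $i_1,i_2$. Put $S_{i,I}=a_i+\lambda_i\varphi_i^{[j-1]}$ for these two elements, and $S_{i,I}=\hat S_i$ for the others. Thus only two coefficients in $I$ are unfinished. Define $U_I=(s_I,\zeta_I^1,\zeta_I^2,v_I)\in\mathbb R^{m+3}$ by

$$s_I=\sum_{i\in I}\delta_i,\qquad\zeta_I^\nu=\frac{\lambda_{i_\nu}}{\lambda_I}\delta_{i_\nu},\qquad v_I=\frac1{\lambda_I}\sum_{i\in I}(S_{i,I}-a_I)\delta_i.$$

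At level 1, (5) shows that $U_I$ is obtained from $(\delta_{i_1},\delta_{i_2})$ by one of at most $c$ fixed matrices. At the root, $J-1\ge b$ gives

$$Nv_{[N]}=\sum_i\hat S_i\delta_i=\hat\Xi^{\mathsf T}x.\tag{7}$$

Now let $j\ge2$. Let $I',I''$ be the left and right children of $I$, and let $i_3,i_4$ be the first two elements of $I''$. Put

$$\beta_\nu=\varphi_{i_\nu}^{[j-1]}-\varphi_{i_\nu}^{[j-2]}\quad(\nu=1,2),\qquad\beta_\nu=\varphi_{i_\nu}^{[b]}-\varphi_{i_\nu}^{[j-2]}\quad(\nu=3,4).$$

The definitions give

$$\begin{aligned}s_I&=s_{I'}+s_{I''},\qquad\zeta_I^\nu=\rho_{I'}\zeta_{I'}^\nu,\\ v_I&=\gamma_{I'}s_{I'}+\rho_{I'}\big(v_{I'}+\beta_1\zeta^1_{I'}+\beta_2\zeta^2_{I'}\big)+\gamma_{I''}s_{I''}+\rho_{I''}\big(v_{I''}+\beta_3\zeta^1_{I''}+\beta_4\zeta^2_{I''}\big).\end{aligned}\tag{8}$$

Here $\beta_1,\beta_2\in\{0,2^{1-j}\}^m$. The vectors $\beta_3,\beta_4$ lie in $(2^{-b}\mathbb Z\cap[0,2^{2-j}))^m$, a set with

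$$H_j=2^{m\max\{b-j+2,\,0\}}$$

elements.

We split (8) into two linear maps, so that each involves only one of $\beta_3,\beta_4$. The first evaluates (8) without the $\beta_4$ term and retains $\rho_{I''}\zeta^2_{I''}$ as an extra coordinate. It maps $\mathbb R^{2m+6}$ to $\mathbb R^{m+4}$ and belongs to a list of at most $cH_j$ matrices. The second adds the $\beta_4$ term and drops the extra coordinate. It belongs to a list of $H_j$ matrices. Both lists depend only on $m,b,j$.

*Step 4: the network.* For $j=2,\dots,J$, we produce a sequence in which cell $2k+1$ holds $U_I$ for $I=k2^j+[2^j]\subset[N]$, and all other cells are zero.

Suppose that $j\ge3$ and that $z$ is this sequence for level $j-1$. Two linear layers form $y_i=(z_i,z_{i+2})$. Then $y_{4k+1}=(U_{I'},U_{I''})$ and $y_{4k+2}=0$. A 4-step with the first list puts the value of the first map in cell $3k+1$. A 3-step with the second list then puts $U_I$ in cell $2k+1$.

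For $j=2$, three linear layers form $y_i=(x_i,\dots,x_{i+3})$, so that

$$y_{4k+1}-y_{4k+2}=(\delta_{4k+1},\dots,\delta_{4k+4}).$$

We proceed in the same way, after composing the first list with the matrices for level 1.

A final linear layer keeps only the first cell and outputs (7). All cells have dimension at most $3m+10$, so Lemma 11 gives at most $3m+11$ channels. Only the deletion times depend on $\Xi$. The depth is at most

$$c\sum_{j=2}^JH_j\le c(J+2^{mb})\le c(\log d+T).$$

Append the network from (A) for $g$ on $[-19m,19m]^m$, with depth $T$. By (1) and (6), the total error is at most $cT^{-\alpha/m}$.

By Lemma 12, no width exceeds $d+1$. Each level takes a width $w$ to at most $w/2+2$, so the widths during level $j$ are at most $d2^{2-j}+5$. Hence $\mathscr U\le c\sum_j(d2^{-j}+1)H_j+cT\le cdT$. Each layer has at most $c$ real parameters, which gives the bound on $\mathscr P$. □

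**Proof of Theorem 7.** Here the filters store a table of the sums $S_i$, and the schedule tells each cell which entry to read. Put

$$\ell=\lceil2\log(dL)\rceil,\qquad R=\lceil\sqrt{d/\ell}\,\rceil,\qquad H=\lceil d/R\rceil.$$

Let $Y_k\in[0,1]^{4m}$ list the vectors $(S_{4k+\nu}+d\mathbf 1)/(2d)$ for $\nu\in[4]$.

Let $\psi(t)=2t-4\sigma(t-1/2)$ be the tent map on $[0,1]$, applied entrywise. Its iterate $\psi^\ell$ maps each closed dyadic interval of length $2^{-\ell}$ onto $[0,1]$. Choosing preimages backward from $r=R-1$, we find $w_h\in[0,1]^{4m}$ with

$$|\psi^{\ell r}(w_h)-Y_{Rh+r}|\le2^{-\ell}\qquad(0\le h<H,\ 0\le r<R).\tag{9}$$

As in the preceding proof, three linear layers and a 4-step, now with the identity as its only matrix, put $u_k=(\delta_{4k+1},\dots,\delta_{4k+4})$ in cell $3k+1$. A cellwise network appends

$$\chi_k=\min\{1,2^\ell\|u_k\|_1\}$$

and leaves zero cells zero. For $k<RH$, write $k=Rh+r$ with $h,r$ as in (9). For larger $k$ we have $u_k=0$. A 3-step with $H$ matrices appends $\chi_kw_h$. A 2-step with $R$ matrices then leaves $(u_k,\chi_kw_h,\chi_kr)$ in cell $k+1$.

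On each cell $(u,w,t)$, a network of width $O(m)$ and depth $O(\ell R)$ keeps $u$ and computes

$$\tilde Y=\sum_{i=0}^{R-1}\sigma\big(\psi^{\ell i}(w)-|t-i|\mathbf 1\big).$$

We always have $\tilde Y\in[0,1]^{4m}$, because $\sum_i\sigma(1-|t-i|)\le1$. Write $2d\tilde Y-d\mathbf 1=(\tilde S_1,\dots,\tilde S_4)$. If $\chi_k=1$, then $\tilde Y=\psi^{\ell r}(w_h)$ and (9) applies. If $\chi_k<1$, then $\|u_k\|_1<2^{-\ell}$. In both cases,

$$\Big|\sum_{\nu=1}^4(\tilde S_\nu-S_{4k+\nu})\delta_{4k+\nu}\Big|\le16d\,2^{-\ell}.$$

The products of entries of $\tilde Y$ and $u$ can be computed within $2^{-\ell}$ at width $O(m)$ and depth $O(\ell)$. This follows by polarization from the estimate $|t^2-t+\sum_{i=1}^k4^{-i}\psi^i(t)|\le4^{-k-1}$ on $[0,1]$ [18].

There are at most $d$ cells. We add them in $\lceil\log d\rceil$ layers, each of which forms $z_i+z_{i+1}$ and deletes the even cells. By (3), the result is within $cd^22^{-\ell}\le cL^{-2}$ of $\Xi^{\mathsf T}x$.

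The depth so far is at most $c(H+\ell R+\ell)\le c(\sqrt{d\ell}+\ell)$. This is at most $L/2$ when $L$ exceeds a sufficiently large multiple of $\sqrt{d\log d}$. Applying (A) with the remaining layers gives the error $cL^{-2\alpha/m}$. □

**Proof of Theorem 8.** (i) Suppose that $F$ approximates $f_a$ within $\varepsilon_2$, where $M=2$ and all entries of $a$ equal 2. We claim that $u\mapsto\Phi_{(1,u,0)}$ depends on more than $n/4$ coordinates. Otherwise, fix those coordinates and set all the others first to $1$ and then to $-1$. The two choices give $a^{(1)}\cdot u\ge n$ and $a^{(1)}\cdot u\le-n$, but the same value of $\Phi$. This contradicts (2). Lemma 13(ii) now gives

$$(KL+1)(K+1)^L>n/4,\tag{10}$$

and hence $L>c\log d$ for large $d$.

(ii) Let $L^2\log d\le d$. Suppose that $M\le d$ and $E(L,d)<\varepsilon_M$. Then every $f_a$ is approximated under some schedule. Lemmas 13(i) and 16 give

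$$M^{mn}\le(L+1)^{d+KL}\,12^{mn}\,2^{cL^2\log d}\le(c_3L)^n$$

for a constant $c_3\ge1$. This fails for $M=\lfloor(c_3L)^{1/m}\rfloor+1$, which is at most $d$ when $d$ is large. Therefore $E(L,d)\ge\varepsilon_M\ge cL^{-\alpha/m}$.

(iii) Let $\Xi$ consist of the first $m$ coordinate vectors. Consider the $k^m$ points of $(mk)^{-1}[k]^m\times\{0\}^{d-m}\subset\Omega$. Every assignment of the values $\pm\frac12(mk)^{-\alpha}$ to these points satisfies (1), and so it comes from a member of $\mathscr R$. If $E(L,d)<\frac12(mk)^{-\alpha}$, the networks realize all $2^{k^m}$ strict sign vectors there.

Count the schedules by Lemma 13(i) and the preactivation signs by Lemma 13(iii). Then count the output signs by (B), with at most $c(d+L)$ variables. This yields

$$k^m\le c(d+L^2)\log(dLk).$$

The inequality fails when $k$ is the ceiling of a sufficiently large constant multiple of $((d+L^2)\log(dL))^{1/m}$. The claim follows. □

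**Proof of Theorem 9.** Take $\varepsilon_0=\varepsilon_{24}$ and $d\ge24$. We may assume that $L\le d$. An arithmetic progression is determined by its first term, step and length, so there are at most $(d+KL)^{3L}$ permitted schedules. Lemma 16 with $M=24$ gives

$$24^{mn}\le(d+KL)^{3L}\,12^{mn}\,2^{cL^2\log d}.$$

Hence $d\le cL^2\log d$. For intervals, the argument for (10) applies because $\varepsilon_{24}<\varepsilon_2$. With the last bound of Lemma 13(ii), it gives $2KL+1>n/4$. □

## 4. Conclusion and Future Work

The downsampling sets of an MDCNN can store a ridge direction by themselves. With a bounded number of channels, they reduce the depth overhead from order $d$ to order $\log d$. Each input position supplies about $\log L$ bits through the time of its deletion. Below depth $\sqrt{d/\log d}$, the real weights add only a bounded number of bits per position. This gives the exact order $L^{-\alpha/m}$.

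Three questions remain open. The depth at which the exponent doubles is located only up to a factor $\log d$. Beyond that depth, our upper and lower bounds differ by a factor $(\log L)^{\alpha/m}$. For strided downsampling at fixed accuracy, we do not know whether the lower bound $\sqrt{d/\log d}$ can be approached.
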